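# The Price of Nested Feedback for Uncertain Linear Loops in the Refinement Calculus of Reactive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block diagram has many translations into the Refinement Calculus of Reactive Systems (RCRS). We ask how much the choice of translation affects what can be proved when some blocks are non-deterministic. We answer this for the stability margin of a stable, strictly causal linear plant in a loop with constant uncertain gains. The loop can be closed by one feedback operator on a vector wire, or by $m\ge2$ nested operators. In the worst case, nesting reduces the provable margin by a factor $\Theta(\sqrt{m/\log m})$. The upper bound is independent of the plant and of the widths of the wires. A loss of this size can be caused by changing only the order in which scalar wires are closed, and for some plants every order suffers it. For plants consisting of a matrix and a unit delay, the best order of $n$ scalar wires loses $O(\sqrt n/\log n)$, and Hadamard matrices attain this rate. The proofs describe RCRS feedback by an invariant rule, valid for input-receptive components with a delay in the loop and a compact, continuously parameterized set of behaviors. The same description shows that one delayed feedback around a non-deterministic finite-state component can make compatibility undecidable.

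## 1 Introduction

This paper determines how much precision can be lost by nesting the feedback operator of RCRS around an uncertain linear system. RCRS is the compositional framework of Preoteasa, Dragomir and Tripakis [1]. It builds components by serial, parallel and feedback composition, and interprets them as monotonic property transformers.

The motivation comes from verification by abstraction. All three operators preserve refinement. One may therefore replace a block by a non-deterministic specification, verify the resulting diagram, and conclude that every implementation is correct. A familiar case is a gain whose value is constant, but known only to lie in $[-\rho,\rho]$. The largest $\rho$ for which the closed loop can be proved stable measures the precision of the calculus.

Before anything is proved, the diagram must be translated into a term. The operator $\mathtt{fdbk}$ closes one wire. If several signals run around the loop, a translator can bundle them into a vector and use $\mathtt{fdbk}$ once, or close them one after another in some order. This looks like a matter of bookkeeping. We show that it can change the provable margin by an unbounded factor, and we find the rate.

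Let $\rho_{\rm bus}$ be the provable margin with a single feedback operator, and $\rho_\pi$ the provable margin for a translation $\pi$ that nests $m\ge2$ of them around the same body. For stable, strictly causal linear plants, the results are as follows.

1. Every such translation satisfies
$$\rho_\pi\ \ge\ \tfrac1{48}\sqrt{\tfrac{\log m}{m}}\ \rho_{\rm bus},$$
whatever the widths of the wires (§5).
2. This is optimal up to the constant. One plant with $m$ scalar wires has $\rho_{\rm bus}=1$, margin $1$ in one order, and margin at most $8\sqrt{\log m/m}$ in another. For a second plant, of much higher degree, every order is that bad (§6).
3. If the plant is an $n\times n$ matrix followed by a unit delay, a suitable order of the scalar wires loses only $O(\sqrt n/\log n)$. For a normalized Hadamard matrix, every order loses $\Omega(\sqrt n/\log n)$ (§5 and §6).

### 1.1 Contributions of this paper and relation to prior work

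The feedback operator is defined in [1] for all components, and is computed there for deterministic components without algebraic loops. Closed forms for non-deterministic components are left open. Translation strategies are proposed in [3]. They are proved equivalent in [2] from a list of axioms, which constructive functions satisfy. Axiom (15) of [2] allows a block to be moved out of a feedback, and axiom (16) allows two feedbacks to be exchanged.

We show that both axioms fail for non-deterministic components under the semantics of [1], even when every loop contains a delay. The main contribution is the pair of matching bounds in Theorems 4 and 5. Theorem 5 includes a quantitative failure of axiom (16). Theorem 2 concerns axiom (15), and shows that the closed forms sought in [1] cannot always be found among components over finite types. Theorems 1 and 3 apply classical ideas, credited below, to the operator of [1].

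## 2 Preliminaries

**Traces.** Our types are finite sets, finite-dimensional real vector spaces, and products of these. The set $\Sigma^\omega$ of traces over $\Sigma$ carries the product topology. We write $\sigma[t]$ for the value at time $t$, and $\sigma=_k\sigma'$ if the two traces agree at all times $t<k$. A set $I$ of traces is a *safety property* if it contains every $\sigma$ such that, for each $k$, some $\sigma'\in I$ has $\sigma'=_k\sigma$.

**Signals.** We write $|v|$ for the Euclidean norm of a vector, $\|M\|$ for the spectral norm of a matrix, and $\|\sigma\|_2$ for the $\ell^2$ norm of a real trace. A real trace is identified with the series $\sigma(z)=\sum_t\sigma[t]z^t$. For $\sigma\in\ell^2$, this is an $L^2$ function on the unit circle $\mathbb T$ with the same norm.

A *convolution* is multiplication by a matrix power series $H(z)$ with real coefficients. If $H$ is holomorphic near the closed unit disc, its operator norm on $\ell^2$ is $\max_{z\in\mathbb T}\|H(z)\|$. A bounded closed convex subset of $\ell^2$ is weakly compact, and hence is a safety property. Throughout, $\log$ has base $2$.

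**Property transformers.** A property transformer maps sets of output traces to sets of input traces. A relation $r$ gives the demonic update $[r](q)=\{\sigma\mid r(\sigma)\subseteq q\}$ and the angelic update $\{r\}(q)=\{\sigma\mid r(\sigma)\cap q\ne\emptyset\}$. We need product and fusion only for demonic updates, where [1, §4] gives
$$[r]\circ[r']=[r\circ r'],\qquad [r]\otimes[r']=[r\times r'],\qquad \mathsf{Fusion}_k[r_k]=\Big[\bigcap_k r_k\Big].\tag{1}$$
Here $r\circ r'$ applies $r$ first. Suppose $S$ has inputs $(u,x)$ and outputs $(v,y)$, where $u$ and $v$ have the same type. Put $T=[u,y,x\leadsto u,x,x]\circ(S\otimes\mathsf{Skip})$, where $\mathsf{Skip}$ is the identity. The definition in [1, §4.1.3] is
$$\mathsf{Feedback}(S)=\{x\leadsto u,y,x\}\circ\mathsf{Fusion}_{k\in\mathbb N}\big(T^k\circ[\sigma\leadsto\sigma'\mid\sigma=_{k-1}\sigma']\big)\circ[u,y,x\leadsto y].\tag{2}$$

**Components.** Serial composition, parallel composition and $\mathtt{fdbk}$ denote $\circ$, $\otimes$ and $\mathsf{Feedback}$. A symbolic transition system (STS) is written $\mathtt{sts}(\text{input},\text{output},\text{state},\mathit{init},\mathit{trs})$. If it has no illegal inputs, it denotes the demonic update of its input-output relation. A component $C$ is *valid* if $[\![C]\!](q)\neq\emptyset$ for some $q$. Compatibility means validity of a serial composition. The Hoare triple $p\{C\}q$ means $p\subseteq[\![C]\!](q)$.

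## 3 Language

### 3.1 Uncertain Linear Loops

**Definition 1 (Plant).** A *plant* with $n$ channels is an $n\times n$ convolution $G(z)=zC(I-zA)^{-1}B$, where $A,B,C$ are real matrices and $A$ has spectral radius less than $1$. It is a *one-step plant* if $G(z)=zM$ for a real matrix $M$.

As a component, the plant is $\mathtt{sts}(u,w,s,\ s=0,\ w=Cs\land s'=As+Bu)$. Every real square matrix polynomial with $G(0)=0$ is a plant. A constant uncertain gain is
$$\mathtt{Gain}_\rho=\mathtt{sts}(w,v,\delta,\ |\delta|\le\rho,\ v=\delta w\land\delta'=\delta).$$

Follow the plant by $n$ such gains in parallel, add an external input $x$, and duplicate the result. We obtain a feedback-free component $\mathtt{Body}$ with
$$[\![\mathtt{Body}]\!]=[u,x\leadsto v,y\mid\exists\Delta\in\mathcal D_\rho:\ v=y=x+\Delta Gu],$$
where $\mathcal D_\rho$ is the set of real diagonal matrices with entries in $[-\rho,\rho]$. The diagram that we study connects $v$ to $u$.

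### 3.2 Translations

**Definition 2 (Cut).** A *cut* with $m$ wires is an ordered partition $\pi=(\pi_1,\dots,\pi_m)$ of the channels into non-empty sets. Treat the channels in $\pi_j$ as one vector-valued wire, both in $u$ and in $v$, and put
$$\mathtt{Loop}_\pi(G,\rho)=\mathtt{fdbk}^m(\mathtt{Body}).$$
The cut is the *bus* if $m=1$, and is *scalar* if $m=n$.

Wire $1$ is closed first, so its feedback is innermost. Subscripts refer to wires: $u_j$ is the trace on wire $j$, and $u_{>j}$ is the tuple of traces on the wires closed later. Matrices are divided into blocks in the same way.

### 3.3 Margins

**Definition 3 (Provable margin).** A component $C$ is *stable* if $(\|x\|_2\le1)\,\{C\}\,(\|y\|_2\le\Gamma)$ holds for some $\Gamma$. The *provable margin* $\rho_\pi$ of a plant $G$ is the supremum of those $\rho$ for which $\mathtt{Loop}_\pi(G,\rho)$ is stable.

The definition is semantic, so no sound proof system for RCRS can exceed this margin on the given term. Decreasing $\rho$ refines the loop, and therefore preserves stability.

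We use two reference values. The *true margin* $\rho_{\rm true}$ is the supremum of those $\rho$ for which the convolutions $(I-\Delta G)^{-1}$, $\Delta\in\mathcal D_\rho$, are uniformly bounded on $\ell^2$. The *scaled small-gain margin* [8] is
$$\rho_{\rm sg}=\frac1{\sup_{z\in\mathbb T}d(G(z))},\qquad d(M)=\inf_D\|DMD^{-1}\|,$$
where $D$ ranges over positive diagonal matrices and $1/0=\infty$.

## 4 Semantics

### 4.1 Feedback of Delayed Families

**Definition 4 (Delayed family).** A *family* $f$ consists of trace functions $f_c$, indexed by a non-empty compact metrizable space $P$, such that $(c,\sigma)\mapsto f_c(\sigma)$ is continuous. It defines the transformer $[f]=[\sigma\leadsto\sigma'\mid\exists c:\sigma'=f_c(\sigma)]$. The family is *delayed in* an input, or group of inputs, $u$ if
$$u=_ku'\ \Longrightarrow\ f_c(u,x)=_{k+1}f_c(u',x)\qquad\text{for all }c,x\text{ and }k\ge0.$$

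Let $f$ be delayed in its first input $u$. Write $f_c=(g_c,h_c)$, where $g_c$ is the output to be fed back. Fix $x$, and regard $g_c$ as a function of $u$. For $\mathbf c=(c_0,c_1,\dots)\in P^{\mathbb N}$, the first $k$ values of $g_{c_0}\cdots g_{c_{k-1}}(u)$ do not depend on $u$. These prefixes therefore define a trace $a_{\mathbf c}(x)$. With $\mathbf c^1=(c_1,c_2,\dots)$, put
$$K(x)=\{a_{\mathbf c}(x)\mid\mathbf c\in P^{\mathbb N}\},\qquad f^\dagger_{\mathbf c}(x)=h_{c_0}(a_{\mathbf c^1}(x),x).$$
The set $K(x)$ is the attractor of the contractions $g_c$, as in Hutchinson's construction [6]. The next theorem says that RCRS feedback computes it.

**Theorem 1.** *Let $f$ be a family delayed in its first input $u$.*

1. *$f^\dagger$ is a family, and $\mathsf{Feedback}([f])=[f^\dagger]$. Its outputs on $x$ are the traces $h_c(a,x)$ with $c\in P$ and $a\in K(x)$.*
2. *$K(x)=\bigcup_cg_c(K(x),x)$. Moreover, $K(x)$ is the least non-empty safety property $I$ with $g_c(I,x)\subseteq I$ for all $c$.*
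3. *$x\in\mathsf{Feedback}([f])(q)$ if and only if some non-empty safety property $I$ satisfies $f_c(I,x)\subseteq I\times q$ for all $c$.*
4. *If $f$ is delayed in $(u,w)$, then $f^\dagger$ is delayed in $w$. If all $f_c$ are convolutions, so are all $f^\dagger_{\mathbf c}$.*

*Proof.* By construction $a_{\mathbf c}=g_{c_0}(a_{\mathbf c^1})$. Put $F_{\mathbf c}=f_{c_0}(a_{\mathbf c^1},x)=(a_{\mathbf c},f^\dagger_{\mathbf c})$. For every $u$ and $k\ge1$, the delay gives
$$F_{\mathbf c}=_k f_{c_0}\big(g_{c_1}\cdots g_{c_{k-1}}(u),x\big).\tag{3}$$
Thus $F_{\mathbf c}$ depends continuously on $(\mathbf c,x)$, and $f^\dagger$ is a family.

For a trace $\sigma$, the sets $\{\mathbf c\mid F_{\mathbf c}=_k\sigma\}$ are closed and decreasing in the compact space $P^{\mathbb N}$. If all are non-empty, they have a common point. Hence $\{F_{\mathbf c}\mid\mathbf c\in P^{\mathbb N}\}$ is a safety property. The same argument applies to $K(x)$.

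By (1) and (3), the fusion in (2) is a demonic update. From $(u,y,x)$ it produces exactly the pairs $(\sigma,x)$ such that, for every $k$, some $\mathbf c$ has $\sigma=_{k-1}F_{\mathbf c}$. By the preceding paragraph, these are the pairs $(F_{\mathbf c},x)$. They do not depend on the angelically chosen $u,y$. This proves part 1.

The equation in part 2 follows from $a_{\mathbf c}=g_{c_0}(a_{\mathbf c^1})$. If $I$ is invariant and $u\in I$, then $I$ contains $g_{c_0}\cdots g_{c_{k-1}}(u)=_ka_{\mathbf c}$ for all $k$. If $I$ is also a safety property, it contains $a_{\mathbf c}$. This proves part 2, and part 3 follows from parts 1 and 2.

For part 4, put $u=0$ in (3). The right side is a finite composite, so it is delayed in $w$, or is a convolution, under the respective hypothesis. Both properties pass to the limit as the prefixes stabilize. ∎

Part 3 shows that, on delayed families, the operator captures exactly a natural circular proof rule: assume a safety contract on the wire, and show that the body re-establishes it. Our bounds therefore apply to this rule as well.

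**Example.** For the bus, the outputs of the loop are
$$y=x+\Delta_0Gx+\Delta_0G\Delta_1Gx+\cdots,\qquad\Delta_0,\Delta_1,\ldots\in\mathcal D_\rho.\tag{4}$$
Each gain is constant in time, but it is chosen anew on each pass around the loop. Making the same choice on every pass gives the true behavior $(I-\Delta G)^{-1}x$. The same holds for nested feedback, so $\rho_\pi\le\rho_{\rm true}$ for every cut.

### 4.2 Semantics of Nested Loops

In a nested loop, each wire has an attractor that depends on the wires outside it.

**Lemma 1.** *Fix $G$, $\rho$ and a cut with $m$ wires. Then $\mathtt{Loop}_\pi(G,\rho)$ denotes a family of convolutions. For each input $x$ there are non-empty sets $K_j(w)$ of traces of wire $j$, indexed by the traces $w$ of wires $j+1,\dots,m$, with the following properties. Call $u$ **$j$-consistent** if $u_k\in K_k(u_{>k})$ for all $k\le j$, and let $\Delta$ range over $\mathcal D_\rho$.*

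*(a) The outputs of the loop are the traces $x+\Delta Gu$ with $u$ $m$-consistent.*

*(b) $K_j(w)$ consists of the traces $(x+\Delta Gu)_j$ with $u$ $j$-consistent and $u_{>j}=w$. In particular, $x_j\in K_j(w)$.*

*(c) Let $I$ be a non-empty safety property. Suppose $(x+\Delta Gu)_j\in I$ whenever $u$ is $(j-1)$-consistent, $u_j\in I$ and $u_{>j}=w$. Then $K_j(w)\subseteq I$.*

*Proof.* We show by induction that $\mathtt{fdbk}^j(\mathtt{Body})$ denotes a family of convolutions, delayed in $u_{>j}$, whose outputs on $(w,x)$ are
$$(v_{>j},v),\qquad v=x+\Delta Gu,\quad u\ j\text{-consistent},\quad u_{>j}=w.$$
For $j=0$ this holds because $G(0)=0$. For the step, apply Theorem 1 to the family for $j-1$, and let $K_j(w)$ be its attractor at $(w,x)$. Parts 1 and 4 give the claim for $j$, and part 2 gives (b) and (c). The last assertion of (b) follows by choosing $u_j,\dots,u_1$ successively and taking $\Delta=0$. The case $j=m$ is (a). ∎

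### 4.3 Example: A Finite-State Loop

Dependence on the translation already occurs over finite types. Let $\mathtt{Coin}=\mathtt{sts}((),b,s,\mathtt{true},b=s\land s'=s)$ output an arbitrary constant bit. For a component $\mathtt{Step}$ with inputs $(u,x,b)$, the terms
$$\mathtt{Out}=(\mathtt{Id}\parallel\mathtt{Coin})\,;\mathtt{fdbk}(\mathtt{Step}),\qquad\mathtt{In}=\mathtt{fdbk}\big((\mathtt{Id}\parallel\mathtt{Id}\parallel\mathtt{Coin})\,;\mathtt{Step}\big)$$
describe the same diagram.

**Theorem 2.** *There are a deterministic, input-receptive STS $\mathtt{Step}$, delayed in $u$, and a stateless component $\mathtt{Mon}$, both over finite types, such that:*

1. *$\mathtt{Out}$ is equivalent to an STS with two states.*
2. *It is undecidable, given a deterministic finite-state STS $\mathtt{Src}$, whether $\mathtt{Src}\,;\mathtt{In}\,;\mathtt{Mon}$ is valid.*
3. *$\mathtt{In}$ is not equivalent to any STS or quantified LTL component all of whose variables have finite types.*

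*Proof.* Take a deterministic Turing machine with an undecidable halting problem. Encode its configurations over a finite alphabet, recording the state in the scanned cell. One step is then given by a local rule $\varphi$ on three adjacent cells, with $\varphi(\sqcup,\sqcup,\sqcup)=\sqcup$ for the blank $\sqcup$. Put
$$F(u)[t]=\varphi(u[t-3],u[t-2],u[t-1]),$$
reading blanks at negative times. Thus $F$ performs one step and shifts the configuration two cells to the right. Let $\mathtt{Step}$ output $(v,v)$, where $v[t]=x[t]$ if $b[t]=0$, and $v[t]=F(u)[t]$ otherwise. Let $\mathtt{Mon}$ reject exactly the symbols that carry the halting state.

The only fixed point of $F$ is $\sqcup^\omega$. So $\mathtt{Out}$ outputs either $x$ or $\sqcup^\omega$, which proves part 1.

For $\mathtt{In}$, apply Theorem 1 with $P=\{0,1\}$. A sequence $\mathbf c$ whose first zero has index $k$ gives the output $F^k(x)$, and the sequence without zeros gives $\sqcup^\omega$. Let $\mathtt{Src}$ emit an initial configuration followed by blanks. Then $\mathtt{Src}\,;\mathtt{In}\,;\mathtt{Mon}$ is valid exactly when the machine does not halt. This proves part 2.

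If part 3 failed, symbolic serial composition and the validity test of [1, §5.3 and §5.8] would reduce the problem in part 2 to satisfiability of quantified propositional LTL. That problem is decidable [16]. ∎

## 5 Reasoning about Stability

### 5.1 A Single Feedback Operator

For a complex square matrix $M$, put
$$\phi_k(M)=\max_{\Delta_i\in\mathcal D_1}\|\Delta_1M\cdots\Delta_kM\|,\qquad\nu(M)=\lim_k\phi_k(M)^{1/k}.$$
This is a joint spectral radius [9]. The limit exists because $\phi_{k+l}\le\phi_k\phi_l$.

We need to compare $\nu$ and $d$ up to a constant. The argument is the classical one behind Krivine's lattice inequality [11] and the change of density of Johnson and Jones [12], and we include it for completeness. It uses Grothendieck's inequality with Haagerup's bound [13]: if $|\sum A_{ij}s_it_j|\le1$ for all complex $s_i,t_j$ of modulus at most $1$, then $|\sum A_{ij}\langle e_j,e'_i\rangle|\le3/2$ for all vectors $e_j,e'_i$ of norm at most $1$ in a complex Hilbert space.

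**Lemma 2.** $\nu(M)\le d(M)\le3\nu(M)$.

*Proof.* The first inequality holds because diagonal matrices commute. For the second, put $d=d(M)$, and assume $d>0$.

Consider the vectors $\big((MXM^*)_{ii}-d^2X_{ii}\big)_i$, where $X$ is positive semidefinite with trace $1$. They form a compact convex set. Suppose that it misses the non-negative orthant. Strict separation and a small perturbation give a positive diagonal $W$ with $\operatorname{tr}X(M^*WM-d^2W)<0$ for all such $X$. Then $\|W^{1/2}MW^{-1/2}\|<d$, a contradiction. So some $X$ gives a non-negative vector. Write it as the Gram matrix of vectors $h_i$, and put $a_i=|h_i|$ and $b_i=|\sum_jM_{ij}h_j|$. Then $a\ne0$ and $b_i\ge da_i$ for all $i$.

Let $\theta>2\nu(M)$, and define a norm by
$$N(v)=\sup\theta^{-k}\,|Z_kMZ_{k-1}\cdots MZ_0v|,$$
where $k\ge0$ and the $Z_i$ are complex diagonal contractions. Splitting each $Z_i$ into real and imaginary parts shows that $N$ is finite. We have $N(Mv)\le\theta N(v)$, and $N(Zv)\le N(v)$ for every diagonal contraction $Z$.

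Choose a functional $(f_i)$ of dual norm $1$ with $\sum f_ib_i=N(b)$. For $|s_i|,|t_j|\le1$ we have $|\sum f_iM_{ij}a_js_it_j|\le\theta N(a)$. Apply Grothendieck's inequality to the normalizations of $h_j$ and of $\sum_jM_{ij}h_j$, leaving zero vectors unchanged. This gives $dN(a)\le N(b)\le\frac32\theta N(a)$. Let $\theta\downarrow2\nu(M)$. ∎

**Theorem 3.** *For every plant, $\rho_{\rm bus}=1/\sup_{z\in\mathbb T}\nu(G(z))$. In particular, $\rho_{\rm sg}\le\rho_{\rm bus}\le3\rho_{\rm sg}$.*

*Proof.* Suppose $\rho\,\nu(G(z))<1$ on $\mathbb T$. Each $z$ has a $k$ with $\phi_k(\rho G(z))<1$. This inequality persists near $z$ and for multiples of $k$. By compactness, one $k$ has $\max_{\mathbb T}\phi_k(\rho G)<1$. The series (4) then converges geometrically in operator norm, uniformly in the $\Delta_i$, so the loop is stable.

Conversely, suppose that the loop is stable with bound $\Gamma$. Since $0\in\mathcal D_\rho$, every partial sum of (4) is itself of the form (4). Subtracting consecutive partial sums gives $\phi_k(\rho G(z))\le2\Gamma$ for all $k$ and $z$. Hence $\rho\,\nu(G(z))\le1$. The last assertion follows from Lemma 2. ∎

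**Example.** For one channel, $\rho_{\rm bus}=1/\max_{\mathbb T}|G|$. Let $G$ be a sufficiently long Taylor polynomial of $\arctan(tz)$, with $t<1$ close to $1$. Then $|\operatorname{Re}G|<1$ on the closed disc, so $\rho_{\rm true}\ge1$, while $|G(i)|$ is as large as we wish. A single feedback can thus be arbitrarily far from the true margin. To isolate the cost of nesting, we compare with $\rho_{\rm bus}$.

### 5.2 Contracts for Nested Feedback

The outer wires are fixed during an inner iteration, so a contract can keep track of cancellations among them. The inner wires are chosen anew, and must be covered by a slack term. The next lemma says how much slack is enough.

**Lemma 3.** *Fix a cut with $m\ge2$ wires, and put $\tau=\lceil\log m\rceil$. Let $D(z)$ be a measurable function on $\mathbb T$ with finitely many positive diagonal values, such that $M(z)=D(z)G(z)D(z)^{-1}$ has norm at most $1$. Suppose that $\gamma\in[0,\infty)^m$ satisfies:*

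*(i) $\rho\tau(1+|\gamma|)\le\frac12$;*

*(ii) $2\rho\big(1+|\sum_{k\le j}M_{jk}(z)p_k|\big)\le\gamma_j$ for all $j$, all $z$, and all complex vectors $p_k$ with $|p_k|\le\gamma_k$.*

*Then $\mathtt{Loop}_\pi(G,\rho)$ is stable.*

*Proof.* Let $U(z)$ be the strictly upper block triangular part of $M(z)$. The usual halving argument gives $\|U\|\le\tau$ (compare [14]). Indeed, divide the wires into two halves. Then $U$ is the sum of a submatrix of $M$ and of a block diagonal matrix formed from two smaller triangular parts.

*The contracts.* Fix $x\in\ell^2$. For $u\in\ell^2$, consider the following functions on $\mathbb T$:
$$\xi=Dx,\qquad\eta=Du,\qquad b_j=|\xi_j|+\rho|(U\eta)_j|,\qquad E_j=|\xi|+\rho|\eta_{>j}|.$$
Both $b_j$ and $E_j$ depend only on $x$ and $u_{>j}$. Define
$$I_j(u_{>j})=\{u_j\in\ell^2\ :\ |\eta_j|\le b_j+\gamma_jE_j\text{ almost everywhere}\}.$$
This set contains $0$ and is bounded, closed and convex. It is therefore a non-empty safety property.

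*The estimate.* Suppose $u\in\ell^2$ and $u_k\in I_k(u_{>k})$ for all $k\le j$. Fix a point of $\mathbb T$ at which these inequalities hold, and write $N=|\eta_{\le j}|$ and $E=E_j$. Since
$$(U\eta)_{\le j}=U_{\le j,\le j}\,\eta_{\le j}+M_{\le j,>j}\,\eta_{>j},$$
we have $|b_{\le j}|\le E+\rho\tau N$. Also $E_k\le E+\rho\tau N$ for $k\le j$. The contracts and (i) give
$$N\le(1+|\gamma|)(E+\rho\tau N)\le(1+|\gamma|)E+N/2.$$
Consequently
$$N\le2(1+|\gamma|)E\qquad\text{and}\qquad\rho\tau N\le E.\tag{5}$$
It follows that $|b_{\le j}|\le2E$, and that $|\eta_k|\le b_k+2E\gamma_k$ for $k\le j$. Write $\eta_k=\eta'_k+2Ep_k$ with $|\eta'_k|\le b_k$ and $|p_k|\le\gamma_k$. By $\|M\|\le1$ and (ii),
$$\rho\Big|\sum_{k\le j}M_{jk}\eta_k\Big|\le2\rho E\Big(1+\Big|\sum_{k\le j}M_{jk}p_k\Big|\Big)\le\gamma_jE.$$
Thus $|(\xi+\Delta M\eta)_j|\le b_j+\gamma_jE_j$ for every $\Delta\in\mathcal D_\rho$. As $D$ commutes with $\Delta$, this says
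$$(x+\Delta Gu)_j\in I_j(u_{>j}).\tag{6}$$

*The induction.* We claim that $K_j(w)\subseteq I_j(w)$ for all $w\in\ell^2$. Let $u$ be $(j-1)$-consistent, with $u_{>j}=w$ and $u_j\in I_j(w)$. Apply the induction hypothesis successively to $k=j-1,\dots,1$. It shows that $u_k\in I_k(u_{>k})\subseteq\ell^2$. So (6) holds, and Lemma 1(c) proves the claim.

Every $m$-consistent $u$ therefore satisfies all the contracts. By (5) with $j=m$, we have $|\eta|\le2(1+|\gamma|)|\xi|$ almost everywhere. Since $D$, $D^{-1}$ and $G$ are bounded, Lemma 1(a) gives stability. ∎

### 5.3 Margins of Nested Feedback

It remains to choose the slack. It may grow geometrically from the inner wires to the outer ones, provided that its total size obeys (i). This is the source of the logarithms.

**Theorem 4.**

1. *For every plant and every cut $\pi$ with $m\ge2$ wires,*
$$\rho_\pi\ \ge\ \frac1{16}\sqrt{\frac{\log m}m}\ \rho_{\rm sg}\ \ge\ \frac1{48}\sqrt{\frac{\log m}m}\ \rho_{\rm bus}.$$
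2. *Every one-step plant with $n\ge2$ channels has a scalar cut $\pi$ with*
$$\rho_\pi\ \ge\ \frac{\log n}{100\sqrt n}\ \rho_{\rm sg}\ \ge\ \frac{\log n}{300\sqrt n}\ \rho_{\rm bus}.$$

*Proof.* The second inequality in each part is Theorem 3. For the first, note that replacing $(G,\rho)$ by $(G/t,t\rho)$ with $t>0$ does not change the loop. It suffices to assume $\sup_{\mathbb T}d(G)<1$, and to prove stability when $\rho$ is the stated coefficient of $\rho_{\rm sg}$.

Each point of $\mathbb T$ then has a neighborhood on which one diagonal scaling makes $\|DGD^{-1}\|<1$. A finite cover gives a function $D(z)$ as in Lemma 3. For a one-step plant, we take $D$ constant.

Put $\lambda=\log m\ge1$, so that $\tau\le2\lambda$. The formula $\max_{\lambda>0}\lambda^ae^{-b\lambda}=(a/(eb))^a$ gives
$$\lambda^{3/2}e^{-0.3\lambda}\le2.5,\qquad\lambda^22^{-\lambda/2}\le5,\qquad\lambda^32^{-\lambda/4}\le260.\tag{7}$$

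*Part 1.* Let $\rho=\frac1{16}\sqrt{\lambda/m}$ and $q=(1-8\rho^2)^{-1}\le e^{16\rho^2}$. Define $\gamma$ by
$$\gamma_j^2=q^j-q^{j-1}=8\rho^2q^j.$$
Then $1+|\gamma_{\le j}|^2=q^j$, so $1+|\gamma_{\le j}|\le\sqrt{2q^j}$. Since $\|M\|\le1$, the left side of (ii) is at most $2\rho\sqrt{2q^j}=\gamma_j$. For (i), we use (7):
$$\rho\tau(1+|\gamma|)\le2\sqrt2\,\rho\lambda\,e^{8\rho^2m}=\frac{\sqrt2}8\lambda^{3/2}2^{-\lambda/2}e^{\lambda/32}\le\frac{\sqrt2}{8}\cdot2.5<\frac12.$$

*Part 2.* Now $m=n$ and $\rho=\lambda/(100\sqrt n)$. The moduli $|M_{jk}(z)|$ do not depend on $z$, and $\sum_k|M_{jk}|^2\le1$ for each $j$.

Color the channels independently and uniformly with $\kappa=\lceil\lambda/4\rceil<n$ colors. Fix a row $j$ and a color. The sum of $|M_{jk}|$ over the channels $k$ of that color has mean at most $\sqrt n/\kappa$. By Hoeffding's inequality, it exceeds
$$\beta=\sqrt n/\kappa+\sqrt{\ln n}$$
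with probability at most $e^{-2\ln n}=n^{-2}$. There are fewer than $n^2$ such sums, so some coloring keeps all of them at most $\beta$. By (7), $\rho\beta\le(4+2.5)/100<1/8$.

Close the channels in order of increasing color. Put $\gamma_k=2^{a+1}\rho$ if $k$ has color $a\in\{1,\dots,\kappa\}$. Summing the geometric series gives $\sum_{k\le j}|M_{jk}|\gamma_k\le2\beta\gamma_j$. The left side of (ii) is thus at most $2\rho+4\rho\beta\gamma_j\le\gamma_j$. Finally, $|\gamma|\le2^{\kappa+1}\rho\sqrt n\le\lambda n^{1/4}/25$, so
$$\rho\tau(1+|\gamma|)\le\frac{\lambda^22^{-\lambda/2}}{50}+\frac{\lambda^32^{-\lambda/4}}{1250}<\frac12.$$
Lemma 3 applies in both cases. ∎

## 6 Worst-Case Plants

### 6.1 Instability at One Frequency

To show that a nested loop is unstable, it is enough to work with real numbers at a single frequency. Consider a scalar cut, and number the channels in the order in which they are closed.

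Let $M$ be a real $n\times n$ matrix, and let $\xi=(0,\dots,0,1)$. Define sets $R_j(w)\subseteq\mathbb R$, for $w\in\mathbb R^{n-j}$, as the least sets closed under two rules.

- **(R0)** $\xi_j\in R_j(w)$.
- **(R1)** If $u\in\mathbb R^n$ has $u_k\in R_k(u_{>k})$ for all $k\le j$, and $|\delta|\le\rho$, then $\xi_j+\delta(Mu)_j\in R_j(u_{>j})$.

**Lemma 4.** *Let $G$ be a polynomial plant with $G(z_0)=M$ for some $z_0\in\mathbb T$. If $R_n$ is unbounded, then $\mathtt{Loop}_\pi(G,\rho)$ is not stable.*

*Proof.* Let $x$ be the unit impulse in channel $n$, so that $x(z)=\xi$. We prove the following by induction on derivations. If $\alpha\in R_j(w)$, and $W$ is any tuple of polynomial traces with $W(z_0)=w$, then $K_j(W)$ contains a polynomial trace $a$ with $a(z_0)=\alpha$.

For (R0), take $a=x_j$. For (R1), use the induction hypothesis to lift $u_j,u_{j-1},\dots,u_1$ in turn. This gives a $j$-consistent polynomial trace with tail $W$, and Lemma 1(b) applies.

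By Lemma 1(a) and (b), every $a\in K_n$ is the last coordinate of an output on $x$. It is therefore the $(n,n)$ entry of one of the convolutions in the family denoted by the loop. If $a$ is a polynomial, that convolution has norm at least $|a(z_0)|$. So these norms are unbounded. ∎

### 6.2 Optimality of the Bounds

Call a plant *normalized* if $\|G(z)\|\le1$ on $\mathbb T$ and $G(1)$ has the eigenvalue $1$. Then $\rho_{\rm sg}\ge1$. Also $\rho_{\rm true}\le1$, because $(I-G)^{-1}$ has a pole at $1$. Hence every normalized plant has
$$\rho_{\rm sg}=\rho_{\rm bus}=\rho_{\rm true}=1.$$
For these plants, one feedback operator gives the exact margin.

**Theorem 5.** *Let $n\ge2$.*

1. *Some normalized one-step plant with $n$ channels has scalar cuts $\pi,\pi'$ with $\rho_\pi\le8\sqrt{\log n/n}$ and $\rho_{\pi'}=1$.*
2. *Some normalized polynomial plant with $n$ channels, of degree less than $4\cdot n!$, has $\rho_\pi\le8\sqrt{\log n/n}$ for every scalar cut $\pi$.*
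3. *If $n\ge4$ and all entries of $M$ are $\pm1/\sqrt n$, then the plant $zM$ has $\rho_\pi\le8\log n/\sqrt n$ for every scalar cut $\pi$.*

*Proof. Part 1.* Let $L\ge0$ be the largest even integer with $(L+1)2^L+1\le n$, and put $Q=2^L$. Maximality gives $n\le4(L+3)Q\le16Q\log n$. Divide the first $(L+1)Q$ channels into consecutive layers $V_0,\dots,V_L$ of size $Q$. Let $H$ be the Sylvester Hadamard matrix of order $Q$. Its entries are $\pm1$, it is symmetric, and $H^2=QI$.

Define $M$ by the following blocks, with all other entries zero:

- channel $n$ feeds each channel of $V_0$ with weight $1/\sqrt Q$;
- layer $V_{i-1}$ feeds layer $V_i$ through $H/\sqrt Q$, for $1\le i\le L$;
- each channel of $V_L$ feeds channel $n$ with weight $1/\sqrt Q$.

The blocks have norm $1$ and occupy disjoint rows and columns, so $\|M\|=1$. Since $L$ is even, $M^{L+2}\xi=\xi$. Hence $\sum_{i=0}^{L+1}M^i\xi$ is a non-zero fixed vector, and $zM$ is normalized.

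Let $\pi$ be the natural order, and put $\rho=2/\sqrt Q\le8\sqrt{\log n/n}$. Fix $s\in R_n$ and put $\alpha_i=2^{i+1}s/Q$. We claim that $\pm\alpha_i\in R_j(w)$ for every $j\in V_i$ and every $w$ with last coordinate $s$.

For $i=0$, extend $w$ by zeros, which (R0) permits. Then $(Mu)_j=s/\sqrt Q$, and (R1) with $\delta=\pm\rho$ proves the claim. For $i>0$, extend $w$ by $u_k=\operatorname{sign}(M_{jk})\alpha_{i-1}$ for $k\in V_{i-1}$, and by zeros elsewhere. The induction hypothesis and (R0) give the premises of (R1). Now $(Mu)_j=\sqrt Q\,\alpha_{i-1}$, so $\delta=\pm\rho$ yields $\pm\alpha_i$.

Finally, take $u_n=s$, $u_k=\alpha_L$ on $V_L$, and zeros elsewhere. Rule (R1) gives $1+2\alpha_L=1+4s\in R_n$. As $1\in R_n$, this set is unbounded. Lemma 4 shows that $\rho_\pi\le\rho$.

Let $\pi'$ close the layers in the order $V_L,\dots,V_0$, then the unused channels, and channel $n$ last. Let $\rho<1$ and $x\in\ell^2$. For $j\ne n$, the trace $(Gu)_j$ now depends only on channels closed after $j$. By Lemma 1(b), every $(n-1)$-consistent $u$ satisfies $u_j=x_j+\delta_j(Gu)_j$ for all $j\neq n$, with $|\delta_j|\le\rho$. Going through the layers gives
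$$\|u_{V_i}\|_2\le(i+1)\|x\|_2+\rho\|u_n\|_2,\qquad\|(x+\Delta Gu)_n\|_2\le(L+2)\|x\|_2+\rho\|u_n\|_2.$$
By Lemma 1(c), $K_n$ lies in the $\ell^2$ ball of radius $(L+2)\|x\|_2/(1-\rho)$. So the loop is stable for all $\rho<1$, and $\rho_{\pi'}=1$.

*Part 2.* We place a bad matrix for each order at a frequency of its own. Put $N=2\cdot n!$ and $\zeta=e^{2\pi i/N}$. Let $M_0,\dots,M_{n!-1}$ list the conjugates of the matrix $M$ of part 1 by all permutation matrices. Put $M_{n!}=0$, and $M_{N-a}=M_a$ for $0<a<n!$. Consider the Fejér kernel
$$\Phi(z)=N^{-2}\Big(\sum_{k=0}^{N-1}z^k\Big)\Big(\sum_{k=0}^{N-1}z^{-k}\Big).$$
It is non-negative on $\mathbb T$, equals $1$ at $1$, and vanishes at the other $N$th roots of unity. Its constant coefficient is $1/N$, so $\sum_{a=0}^{N-1}\Phi(\zeta^{-a}z)=1$. Define
$$G(z)=z^N\sum_{a=0}^{N-1}\Phi(\zeta^{-a}z)\,M_a.$$
Only the powers $z,\dots,z^{2N-1}$ occur, and the coefficients are real because $M_{N-a}=M_a$. On $\mathbb T$, the sum is a convex combination of contractions. Moreover $G(\zeta^a)=M_a$. Hence $G$ is a normalized plant.

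Given any scalar cut, renumber the channels in its order. Then some $G(\zeta^a)$ equals $M$. Lemma 4 and the calculation in part 1 apply at $z_0=\zeta^a$.

*Part 3.* The hypothesis is invariant under renumbering, so consider the natural order. Put $\rho=8\log n/\sqrt n$ and $\theta=\rho/(4\sqrt n)=2\log n/n\le1$. Fix a positive $s\in R_n$, and define
$$\alpha_1=4\theta s,\qquad\alpha_j=\theta(\alpha_1+\dots+\alpha_{j-1})\quad(2\le j\le n).$$
Let $\varepsilon_k$ be the sign of $M_{1k}M_{1n}$. Call a tail $(u_{j+1},\dots,u_n)$ *aligned* if $u_n=s$ and $\varepsilon_ku_k\ge0$ for all its coordinates. We claim that $\pm\alpha_j\in R_j(w)$ for all $j<n$ and all aligned $w$, and that $1+\alpha_n\in R_n$.

For $j=1$, take $u=(0,w)$. All non-zero terms of $(Mu)_1$ have the same sign. So $|(Mu)_1|\ge s/\sqrt n=\alpha_1/\rho$, and (R1) applies.

Let $j>1$. If $j<n$, put $u_{>j}=w$ and $u_j=0$. If $j=n$, put $u_n=s$. Split $\{1,\dots,j-1\}$ according to the sign of $M_{jk}\varepsilon_k$, and let $J$ be a class that carries at least half of $\sum_{k<j}\alpha_k$. Complete $u$ in two ways. In the first, all coordinates below $j$ are zero. In the second, $u_k=\varepsilon_k\alpha_k$ for $k\in J$, and the other coordinates below $j$ are zero.

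All tails of both vectors are aligned, so both satisfy the premises of (R1). Their values of $(Mu)_j$ differ by at least $\sum_{k<j}\alpha_k/(2\sqrt n)=2\alpha_j/\rho$. One of the two values therefore has modulus at least $\alpha_j/\rho$. Suitable choices of $\delta$ prove the claim.

Since $2^\theta\le1+\theta\le2$,
$$\alpha_n=4\theta^2(1+\theta)^{n-2}s\ \ge\ \theta^22^{\theta n}s=\theta^2n^2s\ \ge\ s.$$
Thus $R_n$ is unbounded, and Lemma 4 applies at $z_0=1$. ∎

Together, Theorems 4 and 5 determine the price of nesting. We consider plants with finite $\rho_{\rm bus}$.

**Corollary 1.** *For $m\ge2$, taking the supremum over all plants and all cuts with $m$ wires,*
$$\frac18\sqrt{\frac m{\log m}}\ \le\ \sup_{G,\pi}\frac{\rho_{\rm bus}}{\rho_\pi}\ \le\ 48\sqrt{\frac m{\log m}}.$$
*The same bounds hold for $\sup_G\min_\pi\rho_{\rm bus}/\rho_\pi$, over plants with $m$ channels and scalar cuts. For one-step plants with $n$ channels and scalar cuts, where $n\ge4$ is a power of two,*
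$$\frac{\sqrt n}{8\log n}\ \le\ \sup_G\min_\pi\frac{\rho_{\rm bus}}{\rho_\pi}\ \le\ \frac{300\sqrt n}{\log n}.$$

For the last lower bound, apply Theorem 5(3) to the Sylvester matrix of order $n$, divided by $\sqrt n$. This matrix is symmetric and orthogonal with trace zero, so the plant is normalized.

## 7 Related Work

Other feedback operators have been proposed for non-deterministic systems. Relational interfaces [5] close a Moore loop by equating an input with an output. Imposing that equation on the trace relation of $\mathtt{Body}$ gives exactly the true behaviors. The losses found here therefore belong to the iterative definition (2), and to the rule in Theorem 1(3). They are not claims about all circular assume-guarantee rules, such as those of [7], or about the different operators of [4].

Scaled small-gain tests are standard in robust control [8]. The connection between products with diagonal matrices and absolute norms, used in Lemma 2, is studied by Friedland [10]. These works do not consider nested attractors.

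Network small-gain theorems, such as [15], also assign a bound to each wire. In their linear form, they replace every block of the plant by its norm and test the spectral radius of the resulting non-negative matrix. Such a test does not yield Theorem 4. It loses a factor $\sqrt m$ on a Hadamard matrix. With vector wires it can lose a factor $m$: the permutation that transposes an $m\times m$ array has norm $1$, and so does each of its $m^2$ blocks. The contracts of Lemma 3 do better because they depend on the actual traces of the outer wires.

Theorem 1 unfolds a loop into an infinite chain of independent copies of its body. Theorem 2 is accordingly related to the undecidability of parameterized verification [17], and of questions about attractors of iterated function systems [18].

## 8 Conclusion

We studied how the translation of a non-deterministic block diagram affects its RCRS semantics. For stable, strictly causal linear plants with constant uncertain gains, one feedback operator proves the scaled small-gain margin up to a constant. Replacing it by $m$ nested operators costs $\Theta(\sqrt{m/\log m})$ in the worst case, even with the best order. For one-step plants with scalar wires, choosing the order improves the worst case only by a factor of order $\sqrt{\log m}$. Bundling the signals of such a loop into a single wire avoids this loss.

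Several questions remain open:

- We bounded how much a nested cut can lose against the bus. How much can it gain?
- The plant that defeats every order has very high degree. How does the loss of the best order depend on the degree?
- What are the corresponding bounds for hierarchical terms, in which different feedback operators enclose different plants?

## References

[1] V. Preoteasa, I. Dragomir, S. Tripakis. The refinement calculus of reactive systems. arXiv:1710.03979; *Information and Computation* 285, 104819, 2022. Section numbers refer to the arXiv version.

[2] V. Preoteasa, I. Dragomir, S. Tripakis. Mechanically proving determinacy of hierarchical block diagram translations. arXiv:1611.01337.

[3] I. Dragomir, V. Preoteasa, S. Tripakis. Compositional semantics and analysis of hierarchical block diagrams. *SPIN*, 2016.

[4] V. Preoteasa, S. Tripakis. Towards compositional feedback in non-deterministic and non-input-receptive systems. *LICS*, 2016.

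[5] S. Tripakis, B. Lickly, T. A. Henzinger, E. A. Lee. A theory of synchronous relational interfaces. *ACM TOPLAS* 33(4), 2011.

[6] J. E. Hutchinson. Fractals and self similarity. *Indiana Univ. Math. J.* 30, 1981.

[7] M. Abadi, L. Lamport. Conjoining specifications. *ACM TOPLAS* 17(3), 1995.

[8] J. C. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D* 129, 1982.

[9] G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[10] S. Friedland. Infimum of a matrix norm of A induced by an absolute vector norm. arXiv:2104.00072.

[11] J.-L. Krivine. Théorèmes de factorisation dans les espaces réticulés. *Séminaire Maurey–Schwartz*, 1973–74.

[12] W. B. Johnson, L. Jones. Every $L_p$ operator is an $L_2$ operator. *Proc. Amer. Math. Soc.* 72, 309–312, 1978.

[13] U. Haagerup. A new upper bound for the complex Grothendieck constant. *Israel J. Math.* 60, 1987.

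[14] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[15] S. Dashkovskiy, B. S. Rüffer, F. R. Wirth. An ISS small gain theorem for general networks. *Math. Control Signals Systems* 19, 2007.

[16] A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoret. Comput. Sci.* 49, 1987.

[17] K. R. Apt, D. C. Kozen. Limits for automatic verification of finite-state concurrent systems. *Inform. Process. Lett.* 22, 1986.

[18] T. Jolivet, J. Kari. Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705.
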